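# What Kernel Normalization Buys: Sharp Rates for Spectral Series Conditional Density Estimators in Unbounded Ambient Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral series estimators expand a conditional density $f(z|x)$ in the eigenfunctions of a Gaussian kernel operator. We study their worst-case risk when $x$ lies on a $p$-dimensional manifold patch with $k$ bounded derivatives, $f$ has $s$ bounded ambient derivatives in $x$, and the ambient dimension is unrestricted. All rates are up to logarithms. For $s\le k$, the diffusion basis attains the classical $p$-dimensional rate, even without unlabeled data. For $s>k$ it is polynomially slower, and we find the exact exponent. No bandwidth and no Markov normalization with bounded weights improves this exponent. The unnormalized kernel PCA basis can be polynomially worse still: for $k=1$ we find its exact exponent, and it misses the classical rate for every $s$. The lower bounds are for population bases, that is, for infinite unlabeled data.

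## 1 Introduction

Covariates such as spectra and images often have about as many coordinates as there are observations, but only a few degrees of freedom. For such data, Izbicki and Lee (2016) expand $f(z|x)$ in the eigenfunctions of either a kernel PCA operator or a normalized diffusion operator. With the diffusion basis, one derivative in $x$, $\beta$ derivatives in $z$ and infinite unlabeled data, they obtain the rate $n^{-2\beta/(2\beta+1+\beta p)}$. They find that the two bases perform similarly, and prefer the diffusion operator because it is easier to analyze.

Their theory fixes the manifold, and hence the ambient dimension $d$. We let $d$ grow and ask two questions. (i) Is normalization needed for the intrinsic rate? (ii) How much further smoothness can a normalized basis exploit?

Earlier guarantees also fix $d$. Hamm and Steinwart (2021), for Gaussian support vector machines, and Tang et al. (2024), for Gaussian processes, obtain intrinsic exponents at every smoothness. Their general bounds carry factors such as $(\log n)^{d+1}$, which are uninformative once $d\ge\log n$. For Laplacian eigenmaps on a fixed smooth manifold, Green et al. (2021) prove optimal in-sample rates for $s\le3$. Rosa and Rousseau (2024) treat higher $s$ when the covariate density is smooth. We know of no published bounds that answer (i) or (ii) uniformly in $d$.

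The obstruction we construct resembles a weak, narrow line moving across the wavelength bins of a spectrum. Each position of the line excites a new coordinate. The manifold barely changes, but the kernel operator gains many irrelevant eigenfunctions, and these are ranked ahead of ones that the estimator needs.

Sec. 2 defines the estimators, Sec. 3 states the results, and Sec. 4 concludes. The proofs are in the appendix.

## 2 Methodology

We observe $n$ i.i.d. pairs $(Z_l,X_l)\in[0,1]\times\mathbb R^d$. The covariate has law $P$ with support $\mathcal X$. Norms, inner products and distances without subscripts are those of $L^2(P)$. Let $(\phi_i)$ be the Fourier basis on $[0,1]$, with $\phi_1=1$, and write $f(z|x)=\sum_i\alpha_i(x)\phi_i(z)$. Note that $\alpha_1=1$.

**Kernel PCA basis.** For $h>0$, let $K_h(x,y)=\exp(-|x-y|^2/2h^2)$ and $\mathbf Kg(x)=\int K_h(x,y)g(y)\,dP(y)$. The basis $(\psi_j)$ consists of orthonormal eigenfunctions of $\mathbf K$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Ties are broken arbitrarily. Here we set $S=P$ and $\sigma=1$.

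**Markov bases.** Fix a constant $v_{\max}$. For a weight $v:\mathcal X\to[1,v_{\max}]$, let
$$\mathbf Ag=\mathbf K(vg)/\mathbf Kv .$$
The stationary law $S$ of $\mathbf A$ has density $\sigma\propto v\,\mathbf Kv$ with respect to $P$. Now $(\psi_j)$ are the eigenfunctions of $\mathbf A$, orthonormal in $L^2(S)$ and sorted by decreasing eigenvalue.

The choice $v=1$ gives the *diffusion basis*. The weights $v\propto(\mathbf K1)^{-\alpha}$, $0\le\alpha\le1$, give the family of Coifman and Lafon (2006), which includes the bias-corrected kernel of Izbicki and Lee. By (A.1) below, this family is admissible once $v_{\max}$ exceeds a constant depending only on $p$.

**Estimator and loss.** For either basis,
$$\hat f(z|x)=\sum_{i\le I}\sum_{j\le J}\hat\beta_{i,j}\phi_i(z)\psi_j(x),\qquad \hat\beta_{i,j}=\frac1n\sum_{l=1}^n\phi_i(Z_l)\psi_j(X_l)\sigma(X_l),$$
and $L(\hat f,f)=\iint(\hat f-f)^2\,dP\,dz$.

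We call these *population bases*. The *sample basis* replaces $P$ by the empirical law $P_n$ of $X_1,\dots,X_n$, and extends each eigenfunction to $\mathcal X$ through its eigenvalue equation (the Nyström extension).

## 3 Theory

Fix integers $p,k,s\ge1$ and a real $\beta>1/2$. There is no restriction on $d$.

**Assumption 1** (Geometry). $X=F(T)$, where $T$ has a density $\rho$ on $[0,1]^p$ with $1/2\le\rho\le2$. The map $F$ is $C^k$ and satisfies $|F(t)-F(t')|\ge|t-t'|$. Its partial derivatives of orders $1,\dots,k$ have Euclidean norm at most 2.

**Assumption 2** (Smoothness in $z$). $\sum_i i^{2\beta}\|\alpha_i\|^2\le4$.

**Assumption 3** (Smoothness in $x$). The functions $f(z|\cdot)$ extend to $\mathbb R^d$ with $\int\|f(z|\cdot)\|_s^2\,dz\le4$. Here $\|g\|_s=\max_{0\le m\le s}\sup_x|\nabla^mg(x)|$, and tensors carry the Frobenius norm.

For $s=1$, Assumption 3 is stronger than the gradient condition of Izbicki and Lee, so our lower bounds also hold under their condition.

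Let $\delta$ be a small target loss and put $\Lambda=\log(1/\delta)$. Constants $c,C>0$ depend only on $p,k,s,\beta,v_{\max}$, and never on $d$. We write $a\lesssim b$ for $a\le C\Lambda^Cb$, and $a\asymp b$ for $cb\le a\le Cb$. Define
$$n_\theta(\delta)=\delta^{-(1+\frac1{2\beta}+\theta)},$$
$$\theta_D=\frac p{2s}+\frac p{p+2k}\Big(1-\frac ks\Big)_+,\qquad \theta_K=\frac p{p+2k}\Big(1+\frac1s+\frac{p(s+2)}{4sk}\Big).$$
The classical sample size for $p$ covariates corresponds to $\theta=p/(2s)$.

**Theorem 1** (Markov bases). *The following hold for all sufficiently small $\delta$.*

*(a) Suppose Assumptions 1–3 hold and $n\ge n_{\theta_D}(\delta)$. Use the diffusion basis with $h=\delta^{1/(2s)}$ and $I=\lceil\delta^{-1/(2\beta)}\rceil$, keeping all eigenvalues above $\delta/(2h^2)$. With the population basis, $\mathbb EL(\hat f,f)\lesssim\delta$. With the sample basis, $\mathbb E[L(\hat f,f)1_\Omega]\lesssim\delta$ for an event $\Omega$ of probability at least $1-2/n$.*

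*(b) There is a pair $(P,f)$, depending on $\delta$, that satisfies Assumptions 1–3 with $d\le\delta^{-\theta_D}$ and has the following property. For every population Markov basis, with any $h>0$ and any weight $v$, and for all $I$ and $J$,*
$$\mathbb EL(\hat f,f)\le\delta\quad\Longrightarrow\quad n\gtrsim n_{\theta_D}(\delta).$$
*The same implication holds for the population kernel PCA basis.*

**Theorem 2** (Kernel PCA basis). *Let $s\ge2k-2$, let $\delta$ be sufficiently small, and use the population kernel PCA basis.*

*(a) If Assumptions 1–3 hold and $n\ge n_{\theta_K}(\delta)$, then $\mathbb EL(\hat f,f)\lesssim\delta$ for suitable $h,I,J$.*

*(b) Let $\theta=\min\{\theta_K,\,p/(4k-4)\}$, which is $\theta_K$ when $k=1$. There is a pair $(P,f)$, depending on $\delta$, that satisfies Assumptions 1–3 with $d\le\delta^{-\theta}$ and for which, whatever $h,I,J$ are,*
$$\mathbb EL(\hat f,f)\le\delta\quad\Longrightarrow\quad n\gtrsim n_\theta(\delta).$$

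In the lower bounds, $h,v,I,J$ are nonrandom but may be chosen with full knowledge of $(P,f)$. The ambient dimension is smaller than the required sample size.

The hard densities depend on at most two coordinates of $x$. Piecewise polynomials on $O(\delta^{-p/(2s)})$ cells approximate all $s$-smooth functions of those coordinates to squared error $\delta$. The excess exponent in these examples is therefore caused by the basis.

**Example 1 (One derivative).** Let $k=s=1$. Up to logarithms, the diffusion basis attains $n^{-2\beta/(2\beta+1+\beta p)}$, uniformly in $d$ and without unlabeled data. The exact rate of the population kernel PCA basis is the same expression with $p$ replaced by
$$\frac{p(3p+8)}{2p+4}>\frac{3p}2 .$$
For $p=\beta=1$, the two rates are $n^{-1/2}$ and $n^{-12/29}$.

**Example 2 (Bounded curvature).** Let $k=2$. Population Markov bases attain the classical exponent if and only if $s\le2$. For $s\ge3$ we have $\theta_D<\min\{\theta_K,p/4\}$, so kernel PCA is polynomially worse than diffusion. For $s\ge2+8/p$ we have $\theta_K\le p/4$, so both exponents are exact.

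## 4 Conclusions

When $d$ may grow, normalization can change the exponent of the risk, and the plain diffusion normalization is optimal among Markov normalizations with bounded weights. Its adaptation to intrinsic dimension ends exactly when $s$ exceeds $k$.

The exact kernel PCA exponent remains open where our bounds do not meet. Our lower bounds do not cover sample bases, other kernels, or nonlinear post-processing of $\hat f$.

## Appendix

### A.1 Preliminaries

Put $M=\lceil\Lambda^2\rceil$ and $\bar h=\min(h,1)$. By Assumption 1, for each fixed $c>0$,
$$\int e^{-c|x-y|^2/h^2}dP(y)\asymp\bar h^p\qquad(x\in\mathcal X).\tag{A.1}$$
In particular, $\sigma\asymp1$.

Let $\mathcal H=\mathcal H_h$ be the reproducing kernel Hilbert space of $K_h$ on $\mathbb R^d$, and let $\kappa_x=K_h(\cdot,x)$. We use its power series description (Steinwart et al., 2006; Minh, 2010). For any center $y$, the map
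$$\kappa_x\mapsto K_h(x,y)\bigoplus_{m\ge0}\frac{(x-y)^{\otimes m}}{h^m\sqrt{m!}}$$
extends to an isometry, and for symmetric tensors $C_m$,
$$\Big\|\kappa_y\sum_m\langle C_m,(\cdot-y)^{\otimes m}\rangle\Big\|_{\mathcal H}^2=\sum_m m!\,h^{2m}|C_m|^2.\tag{A.2}$$
The space $\mathcal H$ factors as a tensor product over orthogonal decompositions of $\mathbb R^d$.

For a finite measure $Q$, let $\Sigma_Q=\int\kappa_y\otimes\kappa_y\,dQ(y)$. Denote its eigenvalues by $\lambda_j(Q)$ and the span of its top $J$ eigenvectors by $E_J(Q)$. Then $\lambda_j(P)=\lambda_j$, and
$$\|G\|_Q^2\ge\lambda_J(Q)\|G\|_{\mathcal H}^2\ \text{ on }E_J(Q),\qquad \|G\|_Q^2\le\lambda_{J+1}(Q)\|G\|_{\mathcal H}^2\ \text{ on }E_J(Q)^\perp.\tag{A.3}$$
For $w\in L^2(P)$ and $G\in\mathcal H$, the reproducing property gives
$$\langle w,G\rangle^2\le\langle w,\mathbf Kw\rangle\,\|G\|_{\mathcal H}^2.\tag{A.4}$$

Let $V_J=\operatorname{span}(\psi_1,\dots,\psi_J)$. For a Markov basis, put $q=\bar h^{-p}\mathbf Kv$ and $dQ=(v/q)\,dP$. Then $\mathbf A(G/q)=\bar h^{-p}(\Sigma_QG)/q$. Hence
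$$V_J=\{G/q:G\in E_J(Q)\},\qquad q\asymp1,\qquad\lambda_j(Q)\asymp\lambda_j.\tag{A.5}$$
For kernel PCA, (A.5) holds with $q=1$ and $Q=P$.

**Lemma 1.** *Fix a population basis.*

*(a) $\mathbb EL(\hat f,f)\le C\big(IJ/n+I^{-2\beta}+\sup_{\|g\|_s\le1}\operatorname{dist}(g,V_J)^2\big)$.*

*(b) Let $I_*=\lfloor(2\delta)^{-1/(2\beta)}\rfloor$. Suppose that $1/2\le f\le2$, that $\alpha_{I_*}=2\sqrt\delta$, and that $\operatorname{dist}(\alpha_i,V_{J_*})^2>\delta$ for some $i$. Then $\mathbb EL(\hat f,f)\le\delta$ implies $n\ge cI_*J_*/\delta$.*

*Proof.* The loss is comparable to the squared error in $L^2(dz\times S)$. In that space, $\mathbb E\hat f$ is the orthogonal projection of $f$ onto the retained terms. Each $\hat\beta_{i,j}$ has variance at most $C/n$, which gives (a).

In (b), the loss exceeds $\delta$ for all coefficients unless $I\ge I_*$ and $J>J_*$. Since $f\ge1/2$, we have $\mathbb E[\phi_i^2\psi_j^2\sigma^2]\ge c$. By Bessel's inequality, the variances sum to at least $(cIJ-C)/n$. ∎

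### A.2 Upper Bounds

**Lemma 2.** *Let $\delta^C\le\ell\le h\le1$. There is a subspace $U\subset\mathcal H$ with $\dim U\lesssim\ell^{-p}$ and $\operatorname{dist}_{\mathcal H}(\kappa_x,U)\le C\ell^k/h$ for all $x\in\mathcal X$. Moreover, for some $J\lesssim\ell^{-p}$, every measure $Q$ on $\mathcal X$ of mass at most $C$ has $\lambda_J(Q)\le C\ell^{p+2k}/h^2$.*

*Proof.* Divide $[0,1]^p$ into $C\ell^{-p}$ cubes of side at most $\ell$. On each cube, replace $F$ by its Taylor polynomial of degree $k-1$. As $x\mapsto\kappa_x$ is $(1/h)$-Lipschitz, this costs $C\ell^k/h$.

The polynomial takes values in an affine space of dimension at most $C$, within distance $Ch$ of a point $y$ of that space. Truncate the power series centered at $y$ at degree $M$. This uses at most $(M+1)^C$ dimensions, and the squared error is at most $\sum_{m>M}C^m/m!\le e^{-M}$, which is negligible.

For the second claim we use the standard relation between widths and eigenvalues (Ismagilov, 1968; see Takhanov, 2026). If $N\ge\max(\dim U,\ell^{-p})$, then
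$$N\lambda_{2N}(Q)\le\sum_{j>N}\lambda_j(Q)\le\int\operatorname{dist}_{\mathcal H}(\kappa_x,U)^2\,dQ(x).\qquad∎$$

**Lemma 3.** *Let $h\le1$ and $\|g\|_s\le1$, and let $\tilde P$ be a law on $\mathcal X$ satisfying (A.1). Define*
$$\tau_y(x)=\kappa_y(x)\sum_{m=1}^{s-1}\frac1{m!}\langle\nabla^mg(y),(x-y)^{\otimes m}\rangle.$$
*Then $|g(y)\kappa_y(x)+\tau_y(x)-g(x)\kappa_y(x)|\le\kappa_y(x)|x-y|^s$. For $w\in L^2(\tilde P)$,*
$$\Big\|\int\kappa_y\,w(y)\,d\tilde P\Big\|_{\mathcal H}^2\le Ch^p\|w\|_{\tilde P}^2,\qquad\Big\|\int\tau_y\,w(y)\,d\tilde P\Big\|_{\mathcal H}^2\le Ch^{p+2}\|w\|_{\tilde P}^2.$$

*Proof.* The first claim is Taylor's theorem. By (A.2), $\|\tau_y\|_{\mathcal H}^2\le Ch^2$.

Given $y\ne y'$, factor $\mathcal H$ along the direction $y-y'$ and its orthogonal complement. Then $\tau_y=\sum_{m<s}u_{m,y}\otimes a_m$, where $u_{m,y}$ are the one-dimensional orthonormal power series functions centered at $y$, and $\sum_m\|a_m\|_{\mathcal H}^2\le Ch^2$. Each $u_{m,y}$ is a fixed linear combination of the functions $h^j\partial_y^jK_h(\cdot,y)$, $j\le m$. So $\langle u_{m,y},u_{m',y'}\rangle_{\mathcal H}$ is $K_h(y,y')$ times a fixed polynomial in $|y-y'|/h$. Hence
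$$|\langle\tau_y,\tau_{y'}\rangle_{\mathcal H}|\le Ch^2e^{-|y-y'|^2/4h^2}.$$
Both norm bounds now follow from (A.1) and Schur's test. ∎

**Proof of Theorem 1(a).** Put $\mu=\delta/(2h^2)\le1/2$. Let $\tilde P$ be $P$ or $P_n$, and build $q,Q,S$ from $\tilde P$.

*The event $\Omega$.* For the sample basis, we require two properties. First, each cube of a fixed grid of side $\asymp h$ in $[0,1]^p$ has empirical mass within a factor 2 of its probability. This gives (A.1) for $P_n$, and by Chernoff's bound it fails with probability at most $1/n$. Second,
$$\|G\|^2\le2\|G\|_{P_n}^2+\mu h^p\|G\|_{\mathcal H}^2\qquad(G\in\mathcal H).\tag{A.6}$$
Rudi et al. (2013, Lemma 3.6) show that if $9n^{-1}\log(n/\eta)\le t\le\lambda_1$, then $\Sigma_P+t\preceq2(\Sigma_{P_n}+t)$ with probability at least $1-\eta$. Take $\eta=1/n$ and $t=c\mu h^p$. The hypotheses hold because $\lambda_1\ge ch^p$ and $n_{\theta_D}(\delta)\,\mu h^p\ge\delta^{-1/s}/2$.

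*The number of terms.* Apply Lemma 2 with
$$\ell=c\min\{h,(\delta h^p)^{1/(p+2k)}\}\asymp\delta^{\theta_D/p}.$$
The eigenvalues of $\mathbf A$ are $h^{-p}\lambda_j(Q)$. The number $J$ of them above $\mu$ therefore satisfies $J\lesssim\delta^{-\theta_D}$.

*The bias.* For $\|g\|_s\le1$, let $H=h^{-p}\int(g(y)\kappa_y+\tau_y)\,d\tilde P(y)$ and $\varepsilon=g-H/q$. By Lemma 3, $|\varepsilon|\le Ch^s=C\sqrt\delta$ on $\mathcal X$. Moreover,
$$H-h^{-p}\Sigma_QH=h^{-p}\int(\varepsilon(y)\kappa_y+\tau_y)\,d\tilde P(y),$$
and by Lemma 3 this has $\mathcal H$-norm at most $Ch^{1-p/2}$.

Let $H^\perp$ be the component of $H$ in $E_J(Q)^\perp$. On that space $h^{-p}\Sigma_Q\preceq\mu\le1/2$, so $\|H^\perp\|_{\mathcal H}^2\le Ch^{2-p}$. By (A.3),
$$\|H^\perp\|_{\tilde P}^2\le C\mu h^p\,h^{2-p}\le C\delta.$$
By (A.6), also $\|H^\perp\|^2\le C\delta$. Thus $(H-H^\perp)/q\in V_J$ is within $C\sqrt\delta$ of $g$ in both $L^2(P)$ and $L^2(\tilde P)$.

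*The loss.* For the population basis, apply Lemma 1(a). For the sample basis, apply the linear approximation just constructed to each $f(z|\cdot)$, project onto $\phi_1,\dots,\phi_I$, and call the result $f_0$. On $\Omega$, the squared distance from $f$ to $f_0$ is at most $C\delta+2\sum_{i>I}\|\alpha_i\|^2$ under $P$, and likewise under $P_n$. Both tail sums have expectation at most $4\delta$.

Given the covariates, the mean of $\hat f$ is the projection of $f$ in $L^2(dz\times S)$, and each coefficient has variance at most $C/n$. Therefore
$$\mathbb E\big[1_\Omega\|\hat f-f_0\|^2_{dz\times P_n}\big]\lesssim\delta+I\delta^{-\theta_D}/n\lesssim\delta.$$
Finally, (A.3) and (A.6) give $\|\cdot\|\le C\|\cdot\|_{P_n}$ on $V_J$. This transfers the last bound from $P_n$ to $P$. ∎

Without normalization, even the constant function must be approximated. We do so with quadratic forms in the feature map (Berezin symbols), using the product rule for kernels (Aronszajn, 1950).

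**Lemma 4.** *Let $\delta^C\le\ell\le h\le1/2$. Let $\Phi$ be a feature map of $K_{\sqrt2h}$ into a Hilbert space, and let $\mathbf T$ be a bounded operator on that space. There is $G\in\mathcal H_h$ with*
$$\|G\|_{\mathcal H}^2\lesssim\|\mathbf T\|^2\ell^{-p},\qquad\sup_{x\in\mathcal X}\big|G(x)-\langle\Phi(x),\mathbf T\Phi(x)\rangle\big|\le C\|\mathbf T\|\,\ell^{2k}/h^2.$$

*Proof.* Transport the space of Lemma 2, at bandwidth $\sqrt2h$, to a subspace $U$ of the feature space. Let $\mathbf R$ project onto $U^\perp$, and put $G(x)=\langle\Phi(x),(\mathbf T-\mathbf R\mathbf T\mathbf R)\Phi(x)\rangle$. The error is at most $\|\mathbf T\|\,\|\mathbf R\Phi(x)\|^2$.

Since $\Phi\otimes\Phi$ is a feature map of $K_{\sqrt2h}^2=K_h$, the norm $\|G\|_{\mathcal H}$ is at most the Hilbert–Schmidt norm of $\mathbf T-\mathbf R\mathbf T\mathbf R$. This operator has rank at most $2\dim U$ and norm at most $2\|\mathbf T\|$. ∎

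**Proof of Theorem 2(a).** Let $\|g\|_s\le1$, and take $\kappa_y,\tau_y$ at bandwidth $b=\delta^{1/(2s)}$. On $\mathcal H_b$, define
$$\mathbf T_1=cb^{-p}\int\kappa_y\otimes\kappa_y\,dP,\qquad\mathbf T_g=cb^{-p}\int(g(y)\kappa_y+\tau_y)\otimes\kappa_y\,dP.$$
By Lemma 3, for small $c$ we have $0\preceq\mathbf T_1\preceq\mathrm{Id}$ and $\|\mathbf T_g\|\le C$. On $\mathcal X$, the function $u(x)=\langle\kappa_x,\mathbf T_1\kappa_x\rangle$ lies in $[c',1]$ for a constant $c'>0$, and $\langle\kappa_x,\mathbf T_g\kappa_x\rangle=u(x)g(x)+O(b^s)$.

We divide by $u$ through a geometric series. Put
$$\mathbf T=\mathbf T_g\otimes\sum_{m=0}^{M-1}(\mathrm{Id}-\mathbf T_1)^{\otimes m}\otimes\mathrm{Id}^{\otimes(M-1-m)},\qquad\Phi(x)=\kappa_x^{\otimes M}.$$
Then $\|\mathbf T\|\le CM$, and $\Phi$ is a feature map of $K_{\sqrt2h}$ for $h=b/\sqrt{2M}$. Also,
$$\langle\Phi,\mathbf T\Phi\rangle=\big(ug+O(b^s)\big)\frac{1-(1-u)^M}u=g+O(\sqrt\delta).$$

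Apply Lemma 4 at scale $\ell_1$, and Lemma 2 at scale $\ell_2$. By (A.3), for some $J\lesssim\ell_2^{-p}$,
$$\operatorname{dist}(g,V_J)^2\lesssim\delta+\frac{\ell_1^{4k}}{h^4}+\frac{\ell_2^{p+2k}}{\ell_1^ph^2}.$$
Choose $\ell_1=\min\{h,(h\delta^{1/4})^{1/k}\}$ and $\ell_2^{p+2k}=\delta h^2\ell_1^p$. Because $s\ge2k-2$, we have $\ell_1\gtrsim\delta^{(s+2)/(4sk)}$ and $\ell_2\le h$. The right side is then $\lesssim\delta$, and $J\lesssim\delta^{-\theta_K}$. Conclude by Lemma 1(a) with $I=\lceil\delta^{-1/(2\beta)}\rceil$. ∎

### A.3 Construction of the Hard Distributions

We take $F(t)=(t,W(t))$, where $W$ is a sum of smooth pieces with disjoint supports. Fix four separated cubes $B_0,B_1,B_-,B_+$ of equal size inside $(0,1)^p$. Let $\rho=1/2$ on $B_-$, $\rho=3/2$ on $B_+$, and $\rho=1$ elsewhere. Always $W=0$ on $B_0\cup B_-\cup B_+$.

Write $\mathbf e$ for the first coordinate vector of $\mathbb R^p$. We use the identity $e^{-|t-t'|^2/2h^2}=\mathbb Ee^{\mathrm i\xi\cdot(t-t')}$, where $\xi\sim N(0,h^{-2}\mathrm{Id})$. If $w\,dP=e^{|W|^2/2h^2}d\nu$ for a signed measure $\nu$, then
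$$\langle w,\mathbf Kw\rangle=\iint e^{-|t-t'|^2/2h^2}\,e^{W(t)\cdot W(t')/h^2}\,d\nu(t)\,d\nu(t').\tag{A.7}$$

**Combs.** Let $\delta^C\le\ell\le\Lambda^{-5}$. A *comb of scale $\ell$* occupies a cube of side $\Lambda^{-2}$ away from the four fixed cubes. It consists of a grid of $D\asymp(\Lambda^4\ell)^{-p}$ cells of side $2(M+2)\ell$.

Cell $j$ contains cubes $R_{j,m}=R_{j,0}+2m\ell\mathbf e$, $0\le m\le M$, of side $\ell$ and at distance at least $\ell$ from the cell's boundary. On $R_{j,m}$, set
$$W=c_0\ell^k\sin(\pi m/2)\,e_j,$$
where $e_1,\dots,e_D$ are coordinate vectors in the range of $W$. Taper $W$ smoothly to zero within distance $\ell/4$ of each cube. For a small constant $c_0$, all derivatives of $W$ up to order $k$ have norm at most 1. Different combs may share coordinates.

**Lemma 5.** *Suppose $W$ contains a comb of scale $\ell$, and put $a=c_0\ell^k/h$.*

*(a) For every $h>0$, $\lambda_D\ge c\min\{h^p,\ell^{p+2k}/h^2\}$.*

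*(b) If $\Lambda\ell\le h\le1$, there is $w$ with*
$$\langle w,1\rangle\ge a^2/4,\qquad\|w\|^2\le2/(D\ell^p),\qquad\langle w,\mathbf Kw\rangle\le2a^4/D.$$

*Proof.* (a) Suppose $h\ge\Lambda\ell$, and pick $t_j\in R_{j,1}$. By (A.2) and the tensor product structure, the functions
$$G_j(t,y)=e^{-|t-t_j|^2/2h^2}e^{-|y|^2/2h^2}\,(y\cdot e_j)/h$$
are orthonormal in $\mathcal H$. On $R_{j,1}$ only $G_j$ is nonzero, and there $G_j^2\ge a^2/4$. The min–max principle gives $\lambda_D\ge\ell^pa^2/4$.

Suppose $h<\Lambda\ell$, and take the indicators of cubes of side $h$ at the centers of the cells. The centers form a grid of spacing at least $2\Lambda h$. The matrix of $\mathbf K$ on these indicators has diagonal entries at least $ch^{2p}$ and off-diagonal row sums $o(h^{2p})$. Hence $\lambda_D\ge ch^p$.

(b) Put $\omega_m=(-1)^{m+1}2^{-M}\binom Mm$. Let $\nu$ spread mass $\omega_m/D$ uniformly over $R_{j,m}$, and define $w$ as in (A.7). The weights with odd $m$ sum to $1/2$, and those with even $m$ sum to $-1/2$. So $\langle w,1\rangle=(e^{a^2/2}-1)/2\ge a^2/4$. The bound on $\|w\|$ follows from $\sum_m\omega_m^2\le1$.

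Let $b_r(x)=\sum_m\omega_m\sin^r(\pi m/2)e^{\mathrm imx}$, with $\sin^0=1$. The values of $W$ in different cells are orthogonal, so expanding the second exponential in (A.7) gives
$$\langle w,\mathbf Kw\rangle\le\mathbb E|b_0(2\ell\xi_1)|^2+\frac1D\sum_{r\ge1}\frac{a^{2r}}{r!}\,\mathbb E|b_r(2\ell\xi_1)|^2.$$
As $|b_r|\le1$, the terms with $r\ge2$ contribute at most $a^4/D$. For the others,
$$|b_0(x)|=|\sin(x/2)|^M,\qquad b_1(x)=\frac{b_0(x+\pi/2)-b_0(x-\pi/2)}{2\mathrm i}.$$
Both have modulus at most $e^{-cM}$ for $|x|\le1$, and $\mathbb P(|2\ell\xi_1|>1)\le2e^{-\Lambda^2/8}$. These two terms are thus $O(e^{-c\Lambda^2})$, while $a^4/D\ge\delta^C$. ∎

**Ripples.** Let $\delta^C\le r\le\Lambda^{-3}$ and $\chi_r(t)=\cos(\pi t_1/r)$. In the next two lemmas, $B$ is $B_0$ or $B_1$, and $B'$ is the concentric cube of half the side. The function $\alpha$ satisfies $|\alpha|\le1$ and equals $\chi_r$ on $B$.

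**Lemma 6.** *Suppose $|W|\le a_0\le r$ on $B$, $h\ge\Lambda^2r$, and*
$$(\bar h^pa_0^2+e^{-\Lambda^2})/h^2=o(\lambda_J).$$
*Then $\operatorname{dist}(\alpha,V_J)\ge c$, for kernel PCA and for every Markov basis.*

*Proof.* Let $\Delta g(t)=(g(t)-g(t-r\mathbf e))/2$, and put
$$w_0=\Delta^M(\chi_r1_{B'}),\qquad w=e^{|W|^2/2h^2}w_0.$$
A shift by $r\mathbf e$ reverses the sign of $\chi_r$. So $w_0$ is $\chi_r$ times an average of shifts of $1_{B'}$, all supported in $B$. It follows that $w\alpha\ge0$, $|w|\le2$ and $\langle w,\alpha\rangle\ge c$.

In (A.7), write the second exponential as $1+O(a_0^2/h^2)$. The first part contributes at most
$$\mathbb E|r\xi_1/2|^{2M}\le(Mr^2/4h^2)^M\le e^{-\Lambda^2}/h^2,$$
and the second at most $C\bar h^pa_0^2/h^2$. Hence $\langle w,\mathbf Kw\rangle=o(\lambda_J)$.

Write the projection of $\alpha$ onto $V_J$ as $G/q$, using (A.5). Then $\|G\|\le C$, so $\|G\|_{\mathcal H}^2\le C/\lambda_J$. By (A.4), $\langle w,G\rangle=o(1)$. On the other hand, $w\alpha\ge0$ and $q\ge c$ give $\langle w,q\alpha\rangle\ge c$, whatever the weight $v$. Therefore $\|q\alpha-G\|\ge c$. ∎

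Small bandwidths need a separate argument for each type of basis.

**Lemma 7.** *For a Markov basis with $h\le\Lambda^2r$ and $\Lambda^2rJ^{1/p}=o(1)$, we have $\operatorname{dist}(\alpha,V_J)\ge c$.*

*Proof.* The Dirichlet form satisfies
$$\mathcal E(g):=\langle g,g-\mathbf Ag\rangle_S\asymp h^{-p}\iint K_h(F(t),F(t'))\,(g(t)-g(t'))^2\,dt\,dt'.$$
Hence $\mathcal E(g)\le Ch^2\int|\nabla_tg|^2\,dt$. Applying the min–max principle to the first $J$ Neumann eigenfunctions of the cube shows that $\mathcal E(g)\le Ch^2J^{2/p}\|g\|^2$ for $g\in V_J$.

The kernel is at least $c$ when $|t-t'|\le2h$. For $|y|\le h$, averaging over an intermediate point within distance $h$ of $t$ gives $\int_B|g(t+y)-g(t)|^2dt\le C\mathcal E(g)$.

Let $\varrho\in[\Lambda^2r,2\Lambda^2r]$ be an odd multiple of $r$. Chaining $\lceil\varrho/h\rceil$ steps yields, for $g\in V_J$,
$$\int_{B'}|g(t+\varrho\mathbf e)-g(t)|^2\,dt\le C\varrho^2J^{2/p}\|g\|^2=o(\|g\|^2).$$
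For $\alpha$, the same integral equals $4\int_{B'}\chi_r^2\ge c$. Taking $g$ to be the projection of $\alpha$ proves the claim. ∎

**Lemma 8.** *For the kernel PCA basis with $h=o(1)$ and $J\le ch^{-p}$, we have $\operatorname{dist}(1,V_J)\ge c$.*

*Proof.* Let $N_h=(2\pi h^2)^{p/2}$, and let $\gamma_h$ be the $N(0,h^2\mathrm{Id})$ density on $\mathbb R^p$. Place $ch^{-p}$ disjoint cubes of side $Ch$ in $B_+$, and let $w$ be a linear combination of their indicators. For large $C$, convolution with $\gamma_h$ keeps at least $5/6$ of each cube's mass in that cube. Diagonal dominance then gives $\int w\,(\gamma_h*w)\,dt\ge\frac23\int w^2dt$. Since $\rho=3/2$ on $B_+$, this says $\langle w,\mathbf Kw\rangle\ge N_h\|w\|^2$. Thus $\lambda_J\ge N_h$.

Since $\rho=1/2$ and $W=0$ on $B_-$, we have pointwise
$$|(\mathbf K-N_h/2)1_{B_-}|\le(N_h/2)\,|\gamma_h*1_{B_-}-1_{B_-}|.$$
The right side has norm $o(N_h)$. If $\Pi_J$ is the projection onto $V_J$, it follows that $\|\Pi_J1_{B_-}\|=o(1)$. Hence $\langle1-\Pi_J1,1_{B_-}\rangle=P(B_-)-o(1)$. ∎

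### A.4 Lower Bounds

Let $\Gamma=\Lambda^\gamma$, where $\gamma$ is a large constant chosen last. Until then, the constants implicit in $\lesssim$ do not depend on $\gamma$. Put
$$r_0=(\Lambda^2\delta)^{1/(2s)},\qquad h_0=\Lambda^2r_0,\qquad\alpha_2(x)=cr_0^s\cos(\pi x_1/r_0).$$
Both proofs use
$$f(z|x)=1+\alpha_2(x)\phi_2(z)+\alpha_3(x)\phi_3(z)+2\sqrt\delta\,\phi_{I_*}(z),$$
with $\alpha_3$ specified below. For small $c$ and $\delta$, this is a conditional density on $\mathcal X$ with values in $[1/2,2]$, and it satisfies Assumptions 2 and 3.

Suppose $W$ contains a comb with $D$ cells. Lemma 5(a) gives $\lambda_D\ge\delta^C/h^2$ for $h\ge h_0$. Lemma 6 on $B_0$, with $a_0=0$, then yields
$$\operatorname{dist}(\alpha_2,V_D)^2\ge c\Lambda^2\delta>\delta\qquad\text{for all }h\ge h_0.\tag{A.8}$$

**Proof of Theorem 1(b).** Use one comb, of scale $\ell=\Gamma\delta^{\theta_D/p}$.

If $s\le k$, set $\alpha_3=0$ and $r_1=r_0$.

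If $s>k$, set $r_1=(\Lambda^2\delta)^{1/(2k)}$ and add to $W$ the ripple $cr_1^k\zeta\chi_{r_1}$ in a new coordinate $x_d$. Here $\zeta$ is a fixed smooth cutoff that equals 1 on $B_1$ and is supported near $B_1$. Let $\alpha_3$ be a fixed smooth function of $x_d$, with small $\|\alpha_3\|_s$, that equals $cx_d$ near zero. On $\mathcal X$ it is a constant multiple of $\Lambda\sqrt\delta\,\zeta\chi_{r_1}$.

In both cases Assumption 1 holds, $d\le p+1+D\le\delta^{-\theta_D}$, and $r_1\lesssim\delta^{\theta_D/p}$. We claim that for every $h$ and $v$, one of $\alpha_1,\alpha_2,\alpha_3$ has squared distance greater than $\delta$ from $V_D$.

*Large bandwidths, $h\ge h_0$.* This is (A.8).

*Small bandwidths, $h\le\Lambda^2r_1$.* Here $\Lambda^2r_1D^{1/p}\le\Lambda^2r_1/\ell\lesssim\Gamma^{-1}$, which is $o(1)$ for large $\gamma$. For a Markov basis, apply Lemma 7 to the rescaled $\alpha_2$ if $s\le k$, and to the rescaled $\alpha_3$ if $s>k$. For kernel PCA, apply Lemma 8 to $\alpha_1=1$.

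*Intermediate bandwidths, $\Lambda^2r_1<h<h_0$.* This range is empty unless $s>k$. In that case $\ell^{p+2k}=\Gamma^{p+2k}\delta^{1+p/(2s)}$, while
$$r_1^{2k}/h^2\le\Lambda^{-4},\qquad h^pr_1^{2k}\lesssim\delta^{1+p/(2s)}.$$
By Lemma 5(a), $(h^pr_1^{2k}+e^{-\Lambda^2})/h^2=o(\lambda_D)$. Lemma 6 on $B_1$ gives $\operatorname{dist}(\alpha_3,V_D)^2\ge c\Lambda^2\delta$.

This proves the claim. Since $D\gtrsim\Gamma^{-p}\delta^{-\theta_D}$, Lemma 1(b) with $J_*=D$ completes the proof. ∎

**Proof of Theorem 2(b).** Set $\alpha_3=0$ and
$$\ell_2=\Gamma^3\delta^{\theta/p},\qquad h_1=\Gamma^{k+1}\ell_2,\qquad J=\lfloor ch_1^{-p}\rfloor.$$
Let $W$ contain a comb at each scale $2^i\ell_2\le\Lambda^{-5}$, $i\ge0$. There are $O(\Lambda)$ such scales, so the combs fit in disjoint cubes. Let $D_2$ be the number of cells of the finest comb. By sharing coordinates we have $d=p+D_2\le\delta^{-\theta}$. Also $J\le D_2$.

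Bandwidths $h\ge h_0$ are handled by (A.8), and bandwidths $h\le h_1$ by Lemma 8. For $h_1<h<h_0$ we show that $\operatorname{dist}(1,V_J)^2>\delta$.

Let $\ell_1$ be the smallest number of the form $2^i\ell_2$, $i\ge0$, that is at least $\Gamma(h\delta^{1/4})^{1/k}$. Then $\ell_1\le2h/\Gamma$. This is immediate for $k=1$. For $k\ge2$, it follows from $h\ge\Gamma^5\delta^{1/(4k-4)}$, which gives $(h\delta^{1/4})^{1/k}\le h/\Gamma^2$. In particular, there is a comb of scale $\ell_1$; let $D_1$ be its number of cells.

Next,
$$\frac{\ell_1^{p+4k}}{h^2\ell_2^{p+2k}}\lesssim\Gamma^{-2k-2}.\tag{A.9}$$
If $\ell_1=\ell_2$, the left side is at most $(\ell_2/h_1)^2=\Gamma^{-2k-2}$. Otherwise, $h\le h_0$ gives
$$\ell_1^{p+4k}/h^2\le C\Gamma^{p+4k}(h\delta^{1/4})^{p/k}h^2\delta\lesssim\Gamma^{p+4k}\delta^{\theta_K(p+2k)/p},$$
and (A.9) follows because $\theta\le\theta_K$.

Apply Lemma 4 with $\mathbf T=\mathrm{Id}$ at scale $\Gamma^{1/2}\ell_1\le h$. It produces $G\in\mathcal H$ with
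$$\|G\|_{\mathcal H}^2\lesssim\Gamma^{-p/2}\ell_1^{-p},\qquad\|1-G\|^2\le C\Gamma^{2k}\ell_1^{4k}/h^4.$$
Lemma 5(a) gives $\lambda_J\ge c\ell_2^{p+2k}/h^2$. The projection $\Pi_J$ onto $V_J$ is also an orthogonal projection in $\mathcal H$. So (A.3) and (A.9) give
$$\|\Pi_J1\|_{\mathcal H}^2\le2\|G\|_{\mathcal H}^2+\frac{2\|1-G\|^2}{\lambda_J}\lesssim\Gamma^{-1/2}\ell_1^{-p}.$$
For large $\gamma$, this is $o(D_1)$.

Take $w$ and $a=c_0\ell_1^k/h$ from Lemma 5(b), for the comb of scale $\ell_1$. By (A.4), $\langle w,\Pi_J1\rangle=o(a^2)$, whereas $\langle w,1\rangle\ge a^2/4$. Hence
$$\|1-\Pi_J1\|^2\ge\frac{(a^2/8)^2}{\|w\|^2}\gtrsim\frac{\ell_1^{4k}}{h^4}\ge\Gamma^{4k}\delta.$$
For large $\gamma$, the left side therefore exceeds $\delta$. Since $J\ge c\,\Gamma^{-p(k+4)}\delta^{-\theta}$, Lemma 1(b) with $J_*=J$ completes the proof. ∎
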